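# ARCHIMEDEAN COPULAS, $d$-MONOTONE SEQUENCES AND $\ell_1$-NORM SYMMETRIC DISTRIBUTIONS ON THE LATTICE

Claude

*Autonomous unpublished manuscript*

A continuous distribution on $[0,\infty)^d$ whose survival function depends only on the sum of its arguments has an Archimedean survival copula. For distributions on the integer lattice this fails in every dimension $d\ge3$. It is shown that, for all sufficiently large $d$, the $k$-dimensional margins of every such lattice distribution admit an Archimedean survival copula if and only if $k\le\lceil\log_2 d\rceil$. Equivalently, this is the exact condition under which every $d$-monotone null sequence is the restriction of a $k$-monotone function. The same threshold is verified for $d\le32$, except that it is larger by one for $d=2$ and $d=4$; in the remaining dimensions it is proved to be an upper bound. When the counts are grouped into classes of width $b$, the threshold is of order $b\log(1+d/b)$, uniformly in $b$ and $d$. It is found exactly when one of these parameters is fixed and the other is sufficiently large, and for $d\ge3$ it never reaches $d$.

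**1. Introduction.** A $d$-dimensional copula is Archimedean if it can be written as

$$C_\psi(u_1,\dots,u_d)=\psi(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d)) \tag{1.1}$$

for some generator $\psi$. McNeil and Nešlehová [7] proved that (1.1) is a copula precisely when $\psi$ is $d$-monotone. Using a transform of Williamson [13], they identified these copulas with the survival copulas of the continuous $\ell_1$-norm symmetric distributions, that is, of scale mixtures of the uniform distribution on a simplex. Much of the later theory rests on this correspondence; see, for instance, [2, 4].

Each ingredient has a counterpart for count data. The simplex becomes the set of nonnegative integer vectors with a given sum. Mixtures of uniform distributions on such sets are the discrete Schur-constant models of Castañer, Claramunt, Lefèvre and Loisel [1], and their survival functions are described by $d$-monotone sequences, which Lefèvre and Loisel [6] study alongside $d$-monotone functions. Discontinuous margins are set aside in Remark 3.3 of [7], since the copula is then no longer unique [3]. One may nevertheless ask whether at least one of the many survival copulas of a discrete Schur-constant model is Archimedean.

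As will be seen, this amounts to interpolating a $d$-monotone sequence by a $d$-monotone function, and the two classical cases are encouraging. For $d=2$, linear interpolation does the job. For $d=\infty$, the setting of Kimberling [5], a completely monotone sequence has a completely monotone interpolant unless its representing measure has an atom at zero ([12], Chapter IV). On the other hand, it has been known since Popoviciu [9] that a function which is convex of higher order on a finite set need not extend to an interval. Pinkus and Wulbert [8] study this extension problem in detail. These results concern extensions of the same order as the data. To our knowledge, it has not been asked how much of the order can be retained.

We show that almost all of it may be lost. Let $\kappa(d)$ be the largest $k$ such that the $k$-dimensional margins of every $d$-dimensional discrete Schur-constant model admit an Archimedean survival copula. The main result is that

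$$\kappa(d)=\lceil\log_2 d\rceil \tag{1.2}$$

for all sufficiently large $d$. We also prove (1.2) for $d=3$ and $5\le d\le32$, and the inequality $\kappa(d)\le\lceil\log_2 d\rceil$ for every $d\ne2,4$. Equality is left open in the finitely many remaining dimensions. The logarithm comes from the lower bound on Archimedean copulas found in [7], which excludes a very simple model unless $d\ge2^{k-1}$. The substance of (1.2) is the converse: for large $k$, one further dimension removes every other obstruction.

Section 2 introduces the lattice distributions and translates the copula question into one of interpolation. The main theorem is the subject of Section 3. In Section 4 we determine how much is regained when the counts are grouped into wider classes. Section 5 discusses some consequences for modeling, and the longer proofs are collected in two appendices.

**2. $\ell_1$-norm symmetric distributions on the lattice.** We write $\mathbb N_0=\{0,1,\dots\}$, $x_+=\max(x,0)$ and $\|\mathbf x\|_1=\sum_i|x_i|$. Inequalities between vectors and the integer part $\lfloor\cdot\rfloor$ act componentwise, and $\log$ is the natural logarithm. Throughout, $d\ge2$.

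A *generator* is a continuous nonincreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$ which is strictly decreasing where it is positive. We set $\psi^{-1}(0)=\inf\{x:\psi(x)=0\}$. For $k\ge2$, a generator is *$k$-monotone* if $(-1)^i\psi^{(i)}\ge0$ on $(0,\infty)$ for $i\le k-2$ and $(-1)^{k-2}\psi^{(k-2)}$ is nonincreasing and convex. The class of such generators is $\Psi_k$. The facts we need from the continuous theory are Theorem 2.2, Corollary 3.1 and Proposition 3.2 of [7].

THEOREM 2.1. *Let $k\ge2$. A generator $\psi$ defines a $k$-dimensional copula $C_\psi$ if and only if $\psi\in\Psi_k$. The class $\Psi_k$ consists of the functions*

$$\psi(x)=E(1-x/R)_+^{k-1}, \tag{2.1}$$

*where $R$ is a strictly positive random variable. If $\mathbf S_k$ is uniform on the unit simplex in $[0,\infty)^k$ and independent of $R$, then $P(R\mathbf S_k>\mathbf x)=\psi(\|\mathbf x\|_1)$ for $\mathbf x\ge\mathbf 0$.*

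Note also that

$$C_\psi(\psi(x_1),\dots,\psi(x_k))=\psi(\|\mathbf x\|_1),\qquad \mathbf x\ge\mathbf 0, \tag{2.2}$$

both sides being zero if some $\psi(x_i)$ is.

DEFINITION 2.1. A random vector $\mathbf Y$ on $\mathbb N_0^d$ is *lattice $\ell_1$-norm symmetric*, or discrete Schur-constant, if there is a sequence $(a_j)_{j\ge0}$ such that

$$P(\mathbf Y\ge\mathbf x)=a_{\|\mathbf x\|_1},\qquad\mathbf x\in\mathbb N_0^d.$$

We call $(a_j)$ the *survival sequence* and $L=\|\mathbf Y\|_1$ the *total* of $\mathbf Y$.

The margins of such a vector are of the same type and have the same survival sequence. A sequence is called $d$-monotone if $(-1)^i\Delta^ia_j\ge0$ for $0\le i\le d$ and all $j$, where $\Delta a_j=a_{j+1}-a_j$. Let

$$p_d(x)=\frac{x(x+1)\cdots(x+d-2)}{(d-1)!},$$

so that the lattice simplex $\{\mathbf y\in\mathbb N_0^d:\|\mathbf y\|_1=\ell\}$ has $p_d(\ell+1)$ points. The following representation is due to [1]; we include the short argument.

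PROPOSITION 2.1. *A random vector on $\mathbb N_0^d$ is lattice $\ell_1$-norm symmetric if and only if, given its total $L$, it is uniform on the corresponding lattice simplex. In that case*

$$a_j=E\,\frac{p_d((L+1-j)_+)}{p_d(L+1)}. \tag{2.3}$$

*The survival sequences which arise are the $d$-monotone sequences with $a_0=1$ and $a_j\to0$.*

PROOF. If $\mathbf Y$ has survival sequence $(a_j)$, inclusion and exclusion give

$$P(Y_1=y_1,\dots,Y_i=y_i)=(-1)^i\Delta^ia_{y_1+\dots+y_i}.$$

Hence the sequence is $d$-monotone, and $P(\mathbf Y=\mathbf y)$ depends only on $\|\mathbf y\|_1$. Conversely, exactly $p_d((\ell+1-\|\mathbf x\|_1)_+)$ points $\mathbf y\ge\mathbf x$ have total $\ell$, which yields (2.3). Finally, for a $d$-monotone null sequence, the masses $(-1)^d\Delta^da_{\|\mathbf y\|_1}$ telescope to $a_{\|\mathbf x\|_1}$ when summed over $\mathbf y\ge\mathbf x$. □

DEFINITION 2.2. A lattice $\ell_1$-norm symmetric vector $(Y_1,\dots,Y_k)$ is *Archimedean* if at least one of its survival copulas is Archimedean, that is, if for some $\psi\in\Psi_k$,

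$$a_{\|\mathbf x\|_1}=C_\psi(a_{x_1},\dots,a_{x_k}),\qquad\mathbf x\in\mathbb N_0^k.$$

PROPOSITION 2.2. *Let $\mathbf Y$ be lattice $\ell_1$-norm symmetric with survival sequence $(a_j)$, and let $2\le k\le d$. The following are equivalent:*

(i) *$(Y_1,\dots,Y_k)$ is Archimedean.*

(ii) *There exists $\psi\in\Psi_k$ with $\psi(j)=a_j$ for all $j\in\mathbb N_0$.*

(iii) *$(Y_1,\dots,Y_k)\stackrel{\mathrm d}{=}\lfloor R\mathbf S_k\rfloor$ for some $R>0$ independent of $\mathbf S_k$.*

PROOF. The margins of $R\mathbf S_k$ are continuous, so $P(\lfloor R\mathbf S_k\rfloor\ge\mathbf x)=\psi(\|\mathbf x\|_1)$ on $\mathbb N_0^k$, with $\psi$ as in (2.1). Thus (ii) and (iii) are equivalent, and (ii) implies (i) by (2.2).

Assume (i). If $a_1=0$, then $(1-x)_+^{k-1}$ interpolates the sequence. Otherwise we use the relation $a_{j+1}=C_\psi(a_j,a_1,1,\dots,1)$. It shows that $a_1<1$, because $a_j\to0$. Hence $0<\psi^{-1}(a_1)<\infty$. Rescaling the argument of $\psi$ does not alter $C_\psi$, so we may suppose that $\psi(1)=a_1$. The same relation and (2.2) now give $a_j=\psi(j)$ by induction. □

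For $k=2$, condition (ii) always holds, since the broken line through a convex null sequence with $a_0=1$ belongs to $\Psi_2$. Higher dimensions behave differently.

EXAMPLE 2.1. Place one ball at random in one of $d$ urns and let $\mathbf Y$ record the contents. Then $L=1$, $a_1=1/d$ and $a_2=0$. By Proposition 4.6 of [7], every $k$-dimensional Archimedean copula dominates the one generated by $(1-x)_+^{k-1}$. If $(Y_1,\dots,Y_k)$ is Archimedean, then

$$0=C_\psi(1/d,1/d,1,\dots,1)\ge(2d^{-1/(k-1)}-1)_+^{k-1},$$

and so $d\ge2^{k-1}$. In particular, $\mathbf Y$ itself is not Archimedean for any $d\ge3$.

It will be economical to treat grouped counts at the same time. For an integer $b\ge1$, the vector $\lfloor\mathbf Y/b\rfloor$ is again lattice $\ell_1$-norm symmetric, with survival sequence $(a_{bj})$.

DEFINITION 2.3. $\kappa_b(d)$ denotes the largest $k\in\{2,\dots,d\}$ such that $(\lfloor Y_1/b\rfloor,\dots,\lfloor Y_k/b\rfloor)$ is Archimedean for every $d$-dimensional lattice $\ell_1$-norm symmetric $\mathbf Y$. We write $\kappa(d)=\kappa_1(d)$.

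By passing to margins, one sees that the property holds for all $2\le k\le\kappa_b(d)$ and that $\kappa_b(d)$ is nondecreasing in $d$.

**3. The dimension of the Archimedean margins.** Because $\Psi_k$ is closed under mixing, only distributions with a fixed total need to be examined. Read backward from their last nonzero term, their survival sequences are initial segments of finitely many polynomial sequences. This leads to a moment problem for truncated powers, of the kind familiar from the extension of higher-order convex functions [8].

DEFINITION 3.1. For $n\ge1$, let $\mathcal R_n$ be the set of sequences $(c_m)_{m\ge1}$ such that, for every $M$, some finite measure $\mu$ on $[0,\infty)$ satisfies

$$c_m=\int(m-t)_+^n\,d\mu(t) \tag{3.1}$$

for $m=1,\dots,M$.

It clearly suffices to find one locally finite measure satisfying (3.1) for all $m$. For $r=1,\dots,b$, put

$$Q_r(x)=\frac{p_d(b(x-1)+r)}{p_d(r)}=\prod_{i=0}^{d-2}\Bigl(1+\frac{b(x-1)}{r+i}\Bigr).$$

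Then $Q_r(1)=1$, and the smallest of the values $Q_r(2)$ is

$$\rho_b(d)=Q_b(2)=\prod_{i=0}^{d-2}\frac{2b+i}{b+i}=\binom{2b+d-2}{b}\Big/\binom{2b-1}{b}. \tag{3.2}$$

Observe that $\rho_b(d)\le2^{d-1}$. For $b=1$ we have $Q_1=p_d$ and $\rho_1(d)=d$.

PROPOSITION 3.1. *Let $1\le n\le d-1$. Then $\kappa_b(d)\ge n+1$ if and only if $(Q_r(m))_{m\ge1}\in\mathcal R_n$ for $r=1,\dots,b$.*

PROOF. Suppose that $\mathbf Y$ has fixed total $\ell$, and write $\ell+1=b(M-1)+r$ with $M\ge1$ and $1\le r\le b$. By (2.3), the survival sequence of $\lfloor\mathbf Y/b\rfloor$ is

$$Q_r(M-j)/Q_r(M)\quad\text{for }j<M,\qquad 0\quad\text{for }j\ge M. \tag{3.3}$$

Let $\mu$ represent $Q_r(1),\dots,Q_r(M)$. Draw $t$ from the probability measure $(M-t)_+^n\,d\mu(t)/Q_r(M)$ and put $R=M-t>0$. Then $E(1-j/R)_+^n$ equals (3.3). Mixing the distributions of $R$ over $\ell$ gives an interpolant in $\Psi_{n+1}$ for an arbitrary total, and Proposition 2.2 applies.

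Conversely, suppose that $E(1-j/R)_+^n$ equals (3.3). Taking $j=M$ shows that $R\le M$. Let $\mu$ be the image of the finite measure $Q_r(M)R^{-n}\mathbf 1\{R>1\}\,dP$ under $M-R$. Then $\mu$ represents $Q_r(1),\dots,Q_r(M-1)$, and $M$ and $r$ are arbitrary. □

The next lemma recovers the restriction of Example 2.1 and adds a second one in the boundary case.

LEMMA 1. *If $(c_m)\in\mathcal R_n$ and $c_1=1$, then $c_2\ge2^n$. If $c_2=2^n$, then*

$$c_4-4^n\ge2^n(c_3-3^n). \tag{3.4}$$

PROOF. Let $\mu$ represent $c_1,\dots,c_4$. For $t\ge0$ we have $(2-t)_+\ge2(1-t)_+$, with strict inequality on $(0,2)$. Hence $c_2\ge2^n$, and equality forces $\mu$ to coincide on $[0,2)$ with the unit mass at $0$. Integrating $(4-t)_+^n\ge2^n(3-t)_+^n$ over $[2,\infty)$ then gives (3.4). □

The central step is that, for large $n$, the strict form of the first inequality is already sufficient.

PROPOSITION 3.2. *For each $b\ge1$ there exists $n_0$ such that $\kappa_b(d)\ge n+1$ whenever $n\ge n_0$ and $\rho_b(d)>2^n$.*

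The proof is given in Appendix A; its plan is as follows. Taylor's formula represents $Q_r$ by a positive density, up to a polynomial of degree $n$. Three positive atoms fit the first three terms of the sequence. The errors they leave in the next terms are corrected by signed masses which grow more slowly than the density. After a fixed number of steps, the density is large enough to absorb all of the remaining error on a single interval.

THEOREM 3.1. *We have $\kappa(2)=2$ and $\kappa(4)=3$. For every other $d$,*

$$\kappa(d)\le\lceil\log_2d\rceil, \tag{3.5}$$

*and equality holds if $d\le32$ or if $d$ is sufficiently large.*

PROOF. Let $\kappa(d)=n+1$. Proposition 3.1 and Lemma 1 give $d\ge2^n$. If $d=2^n$, insert $c_3=d(d+1)/2$ and $c_4=d(d+1)(d+2)/6$ in (3.4). The result is

$$3^{n+1}\ge4^n+3\cdot2^n-1.$$

This is false for $n=3$, where it reads $81\ge87$, and for $n\ge4$, where $4^n>3^{n+1}$. Thus $d>2^n$ unless $d\in\{2,4\}$, which proves (3.5). We also obtain $\kappa(4)\le3$, while $\kappa(2)=2$ is clear. Equality in (3.5) for large $d$ follows from Proposition 3.2 with $b=1$ and $n=\lceil\log_2d\rceil-1$.

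Since $\kappa$ is nondecreasing, it remains to prove that $(p_d(m))\in\mathcal R_n$ for $(n,d)=(2,4)$, $(3,9)$ and $(4,17)$. Identify a sequence with its generating function $\sum_{m\ge1}c_mz^m$; that of $(p_d(m))$ is $z(1-z)^{-d}$. Translating $\mu$ by one unit multiplies the generating function by $z$. Hence $\mathcal R_n$ is closed under multiplication by power series with nonnegative coefficients.

Atoms at $0$ and $1/2$ show that $(m^n)$ and $((2m-1)^n)$ lie in $\mathcal R_n$. Their generating functions are $zA_n(z)(1-z)^{-n-1}$ and $zB_n(z)(1-z)^{-n-1}$, where $A_n$ and $B_n$ are the Euler–Frobenius polynomials of cardinal spline theory [10]. Those we need are

$$A_2=1+z,\qquad A_3=1+4z+z^2,\qquad A_4=1+11z+11z^2+z^3,$$

$$B_3=1+23z+23z^2+z^3,\qquad B_4=1+76z+230z^2+76z^3+z^4.$$

It now suffices to write $(1+z)^{d-n-1}=\alpha A_n+\beta B_n$ with polynomials $\alpha,\beta$ having nonnegative coefficients. Indeed, multiplication by $z(1-z)^{-n-1}(1-z^2)^{-(d-n-1)}$ then shows that $z(1-z)^{-d}\in\mathcal R_n$. The required identities, which are checked by expansion, are $1+z=A_2$,

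$$9(1+z)^5=(9+7z+7z^2+9z^3)A_3+2zB_3$$

and

$$\begin{aligned}216(1+z)^{12}={}&\bigl[216(1+z^9)+81(z+z^8)+729(z^2+z^7)\\&\quad+7295(z^3+z^6)+4223(z^4+z^5)\bigr]A_4\\&+\bigl[135(z+z^7)+49(z^3+z^5)+368z^4\bigr]B_4.\qquad\square\end{aligned}$$

By Propositions 2.1 and 2.2, the theorem may be restated without reference to copulas.

COROLLARY 3.1. *For $k\ge2$, let $d_k$ be the least $d$ such that every $d$-monotone sequence with $a_0=1$ and $a_j\to0$ is the restriction of a function in $\Psi_k$. Then*

$$d_2=2,\qquad d_3=4,\qquad d_4=9,\qquad d_5=17.$$

*Moreover, $2^{k-1}+1\le d_k<\infty$ for all $k\ge4$, and $d_k=2^{k-1}+1$ for all sufficiently large $k$.*

REMARK 3.1. We expect that $d_k=2^{k-1}+1$ for every $k\ge4$, but have not proved this. The argument of Appendix A is asymptotic, and no value of $n_0$ has been computed.

**4. Grouped counts.** If a distribution lives on a fine lattice but is observed in classes of width $b$, it should resemble a discretized continuous distribution more closely as $b$ grows. The next theorem measures this effect in terms of the ratio $\rho_b(d)$ of (3.2).

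THEOREM 4.1. (i) *For all $b\ge1$ and $d\ge2$,*

$$\tfrac1{60}\log_2\rho_b(d)\le\kappa_b(d)\le1+\log_2\rho_b(d).$$

*In particular, $\kappa_b(d)$ lies between two absolute positive multiples of $b\log(1+d/b)$.*

(ii) *For fixed $b$ and all sufficiently large $d$, $\kappa_b(d)=\lceil\log_2\rho_b(d)\rceil$.*

(iii) *For fixed $d\ge3$, $\kappa_b(d)\le d-1$ for every $b$. For all sufficiently large $b$, $\kappa_b(d)=\lceil\log_2\rho_b(d)\rceil=d-1$.*

PROOF. See Appendix B. □

For fixed $b$, therefore, $\kappa_b(d)=b\log_2d+O(1)$. To guarantee an Archimedean copula for a fixed proportion of the coordinates, the classes must have width at least of order $d$. No width guarantees one for all $d\ge3$ coordinates.

**5. Implications for count data.** Theorems 3.1 and 4.1 describe the worst case. We conclude with two observations on individual models in their full dimension. Both are phrased in terms of the total, which determines the model by Proposition 2.1.

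5.1. *Mixed Poisson totals.* Models with, for example, a Poisson or negative binomial total suffer no loss of dimension. The proof is a standard subordination argument.

PROPOSITION 5.1. *A lattice $\ell_1$-norm symmetric vector is Archimedean if its total is mixed Poisson with a strictly positive mixing variable $R$.*

PROOF. Let $\mathbf X=R\mathbf S_d$, with generator $\psi\in\Psi_d$. Given $\mathbf X$, let $Y_1,\dots,Y_d$ be independent Poisson variables with means $X_1,\dots,X_d$. Write $\Gamma_x$ for a gamma variable with shape $x$ and unit scale, with $\Gamma_0=0$. Expressing the events $\{Y_i\ge x_i\}$ through Poisson arrival times gives

$$P(\mathbf Y\ge\mathbf x)=\tilde\psi(\|\mathbf x\|_1),\qquad\text{where }\tilde\psi(x)=E\psi(\Gamma_x).$$

Hence $\mathbf Y$ is the lattice $\ell_1$-norm symmetric vector with the prescribed total.

The function $\tilde\psi$ is continuous, with $\tilde\psi(0)=1$ and $\tilde\psi(\infty)=0$. Let $\Delta_h$ denote the forward difference with step $h$. By Proposition A.1 of [7], a nonnegative function $f$ is $d$-monotone on $(0,\infty)$ if and only if $(-1)^i\Delta_{h_1}\cdots\Delta_{h_i}f\ge0$ for all $i\le d$ and all positive steps, and it suffices to check equal steps. If $\xi_1,\dots,\xi_i$ are independent copies of $\Gamma_h$, independent of $\Gamma_x$, then

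$$(-1)^i\Delta_h^i\tilde\psi(x)=E\bigl[(-1)^i\Delta_{\xi_1}\cdots\Delta_{\xi_i}\psi(\Gamma_x)\bigr]\ge0.$$

Thus $\tilde\psi\in\Psi_d$, and Proposition 2.2 applies. □

5.2. *Concentrated totals.* At the other extreme, the failure can be severe. Let $f_d$ be the density of the sum of $d$ independent standard uniform variables.

PROPOSITION 5.2. *A $d$-dimensional lattice $\ell_1$-norm symmetric vector is Archimedean if and only if, for some $R>0$,*

$$P(L=\ell)=(\ell+1)\cdots(\ell+d-1)\,E\bigl[R^{1-d}f_d(R-\ell)\bigr],\qquad\ell\in\mathbb N_0. \tag{5.1}$$

*Consequently, the uniform distribution on a lattice simplex with total $\ell\ge d^2$ is at total variation distance at least $1-O(d^{-1/2})$ from every Archimedean lattice $\ell_1$-norm symmetric distribution.*

PROOF. Given $R$, the first $d-1$ coordinates of $R\mathbf S_d$ have constant density $(d-1)!R^{1-d}$ on their support. The event $\lfloor R\mathbf S_d\rfloor=\mathbf y$ corresponds to a set of volume $f_d(R-\|\mathbf y\|_1)$. Summing over the lattice simplex gives (5.1), and the equivalence follows from Propositions 2.1 and 2.2.

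Only $R\ge\ell$ contributes to (5.1). For $\ell\ge d^2$, therefore,

$$P(L=\ell)\le\prod_{i=1}^{d-1}(1+i/\ell)\,\max f_d\le e^{1/2}\max f_d,$$

which is $O(d^{-1/2})$ by the local central limit theorem. □

## APPENDIX A: PROOFS FROM SECTION 3

Two lemmas will be used in both appendices. The first converts point masses and polynomials into bounded signed densities. These densities are always extended by zero outside their interval.

LEMMA 2. *Let $n\ge1$ and $I=[\alpha,\alpha+\delta]$ with $\delta>0$.*

(i) *For any $w\in\mathbb R$ there is a polynomial $h$ such that $\int_Iq(t)h(t)\,dt=wq(\alpha)$ for all polynomials $q$ of degree at most $n$, and $|h|\le(n+1)^2|w|/\delta$ on $I$.*

(ii) *For $D(x)=\sum_{i=0}^ne_i((x-\alpha)/\delta)^i$, put $\|D\|_I=\sum_i|e_i|$. There is a polynomial $h$ such that $\int_I(x-t)^nh(t)\,dt=D(x)$ for all $x$, and*

$$|h|\le(n+1)^2\,6^n\,\delta^{-n-1}\|D\|_I\quad\text{on }I.$$

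PROOF. By an affine change of variable we may take $I=[0,1]$. The shifted Legendre polynomials

$$\pi_j(t)=\sum_{i=0}^j(-1)^{j-i}\binom ji\binom{j+i}{i}t^i$$

are orthogonal on $I$, with $\int_I\pi_j^2=1/(2j+1)$ and $|\pi_j|\le1$ there; see [11]. A linear functional $\Lambda$ on the polynomials of degree at most $n$ is therefore given by integration against $h=\sum_{j\le n}(2j+1)\Lambda(\pi_j)\pi_j$, and

$$|h|\le(n+1)^2\max_{j\le n}|\Lambda(\pi_j)|\quad\text{on }I.$$

For (i), take $\Lambda(q)=wq(0)$. For (ii), take $\Lambda(t^i)=(-1)^ie_{n-i}/\binom ni$, and note that the absolute values of the coefficients of $\pi_j$ sum to at most $\sum_i\binom ji2^{j+i}=6^j$. □

If $D$ has nonnegative coefficients in powers of $x-\alpha$, then $\|D\|_I=D(\alpha+\delta)$.

LEMMA 3. *Let $Q=Q_r$, let $1\le n\le d-2$ and put $\varphi=Q^{(n+1)}/n!$. For $x\ge1$, let $y_i(x)=b/(b(x-1)+r+i)$. Then all derivatives of $Q$ are nonnegative on $[1,\infty)$, and there*

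$$\frac{Q'(x)}{Q(x)}=\sum_{i=0}^{d-2}y_i(x),\qquad\varphi(x)\ge\frac{Q(x)}{n!}\Bigl(\sum_{i=n}^{d-2}y_i(x)\Bigr)^{n+1}. \tag{A.1}$$

*If $T$ is the Taylor polynomial of $Q$ of degree $n$ at $x_0\ge1$, then*

$$Q(x)=T(x)+\int_{x_0}^\infty(x-t)_+^n\varphi(t)\,dt,\qquad x\ge x_0. \tag{A.2}$$

PROOF. The quotient $Q^{(j)}/Q$ is the sum of $y_{i_1}\cdots y_{i_j}$ over all ordered $j$-tuples of distinct indices. The $y_i$ are positive and decrease in $i$. Once at most $n$ indices have been chosen, the remaining $y_i$ thus sum to at least $\sum_{i\ge n}y_i$. This gives (A.1), and (A.2) is Taylor's formula. □

PROOF OF PROPOSITION 3.2. Since $\kappa_b$ is nondecreasing, we may let $d$ be the least integer with $\rho_b(d)>2^n$. Then $n\le d-2$. Fix $r\in\{1,\dots,b\}$ and write $Q=Q_r$. By Proposition 3.1, it suffices to represent $(Q(m))$ in the form (3.1) for all large $n$.

Set $M=40$. All asymptotic statements refer to $n\to\infty$, with constants that may depend on $b$. The notation $A\asymp B$ means that $A/B$ stays between two positive constants.

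*Step 1: estimates for $Q$.* No factor in (3.2) exceeds 2, so $2^n<\rho_b(d)\le2^{n+1}$. As $\rho_b(d)\asymp d^b$, it follows that $b\log d=n\log2+O(1)$. Uniformly for $1\le x\le M+1$, therefore,

$$\sum_{i=0}^{d-2}y_i(x)=n\log2+O(1),\qquad\sum_{i=n}^{d-2}y_i(x)=n\log2+O(\log n).$$

We apply (A.1), Stirling's formula and the inequality $e\log2>1.88$. For large $n$, and uniformly on the same interval, they give

$$Q(x)\asymp2^{n(x-1)},\qquad\varphi(x)\ge(1.88\cdot2^{x-1})^n. \tag{A.3}$$

Let $T$ be the Taylor polynomial of $Q$ of degree $n$ at $x_0=2$, and put $u=1/\log2\in(1,2)$. By (A.3), $Q(2+u)\asymp(2e)^n$. Since $Q$ has nonnegative coefficients in powers of $x-2$, termwise comparison yields

$$0\le Q(3)-T(3)\le u^{-n}Q(2+u),$$

$$0\le T(m)\le\Bigl(\frac{m-2}{u}\Bigr)^nQ(2+u)\qquad(m\ge4).$$

Introduce the scale

$$s_m=(4\cdot1.9^{m-3})^n,\qquad m\ge3.$$

We have $2e/u<3.77$, and $3.77(m-2)<4\cdot1.9^{m-3}$ for $m\ge4$. Consequently,

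$$T(3)\asymp s_3,\qquad T(m)=o(s_m)\quad(4\le m\le M+1). \tag{A.4}$$

In addition, $m^n=o(s_m)$ for each $m\ge3$.

*Step 2: fitting the first $M$ terms with signed atoms.* Put $\eta=1/\binom{2b-1}{b}$. By (3.2), $\rho_b(d)/\eta$ is an integer, and so $Q(2)\ge\rho_b(d)\ge2^n+\eta$. There is thus a point $t_1\in[0,1)$ with

$$\Bigl(\frac{2-t_1}{1-t_1}\Bigr)^n=Q(2)-\eta.$$

The left-hand side is at least $2^n(1+t_1/2)^n$ and the right-hand side is $O(2^n)$. Hence $t_1=O(1/n)$, and the weight $w_1=(1-t_1)^{-n}$ is bounded.

Let $t_2=1$ and $t_j=j-5/4$ for $3\le j\le M$. With unknowns $v_3,\dots,v_M$, set

$$w_j=(4/5)^ns_jv_j\quad(3\le j\le M),\qquad w_2=\eta-4^{-n}w_3=\eta-(4/5)^nv_3.$$

Whatever the values of the $v_j$, these choices ensure that

$$\sum_{j=1}^Mw_j(m-t_j)_+^n=Q(m),\qquad m=1,2. \tag{A.5}$$

We determine the $v_j$ from the further equations

$$\sum_{j=1}^Mw_j(m-t_j)_+^n=T(m),\qquad3\le m\le M. \tag{A.6}$$

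After division by $s_m$, they read

$$\sum_{j=3}^MG_{mj}v_j-\frac{(4/5)^n(m-1)^n}{s_m}\,v_3=\frac{T(m)-w_1(m-t_1)^n-\eta(m-1)^n}{s_m},$$

where

$$G_{mj}=\biggl(\frac{(1+0.8(m-j))_+}{1.9^{m-j}}\biggr)^n.$$

Here $G_{mm}=1$, $G_{m,m+1}=0.38^n$ and $G_{mj}=0$ for $j\ge m+2$. For $j<m$ we have $G_{mj}\to0$, because $1+0.8i\le1.8^i$ for integers $i\ge1$. The matrix of the system has fixed size and tends to the identity. By (A.4), the right-hand side is $\asymp1$ for $m=3$ and $o(1)$ for $m\ge4$.

For large $n$ the system therefore has a solution with $v_3\asymp1$ and $v_j=o(1)$ for $j\ge4$. In particular, $w_1$, $w_2$ and $w_3$ are positive, and

$$|w_j|\le(3.2\cdot1.9^{j-3})^n,\qquad4\le j\le M.$$

*Step 3: absorbing the signed atoms.* For $4\le j\le M$, let $I_j=[t_j,j-1]$. This interval has length $1/4$, lies in $[2,\infty)$ and has no integer in its interior. For each integer $m$, the function $t\mapsto(m-t)_+^n$ is thus a polynomial of degree at most $n$ on $I_j$. Part (i) of Lemma 2 provides $h_j$ with

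$$\int_{I_j}(m-t)_+^nh_j(t)\,dt=w_j(m-t_j)_+^n,\qquad m\ge1,$$

and

$$|h_j|\le4(n+1)^2(6.08\cdot1.9^{j-4})^n.$$

On $I_j$, (A.3) gives $\varphi\ge(1.88\cdot2^{j-9/4})^n\ge(6.3\cdot2^{j-4})^n$. Hence $|h_j|\le\varphi$ on $I_j$ for large $n$.

*Step 4: fitting all remaining terms.* Let $I=[M,M+1]$ and

$$D(x)=T(x)-\sum_{j=1}^Mw_j(x-t_j)^n.$$

The polynomials $T$ and $(x-t_j)^n$ have nonnegative coefficients in powers of $x-M$, so

$$\|D\|_I\le T(M+1)+O((M+1)^n)+s_{M+1}\sum_{j=3}^MG_{M+1,j}|v_j|=o(s_{M+1}).$$

Part (ii) of Lemma 2 yields $h$ with $\int_I(x-t)^nh(t)\,dt=D(x)$ and, for large $n$,

$$|h|\le(n+1)^2(24\cdot1.9^{38})^n.$$

On $I$ we have $\varphi\ge(3.76\cdot2^{38})^n$ by (A.3). Since $(2/1.9)^{38}>7>24/3.76$, it follows that $|h|\le\varphi$ on $I$ for large $n$.

*Step 5: conclusion.* The intervals $I_4,\dots,I_M$ and $I$ are disjoint. Writing $\varepsilon_t$ for the unit mass at $t$, we see that

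$$\mu=\sum_{j=1}^3w_j\varepsilon_{t_j}+\Bigl(\varphi\mathbf 1_{[2,\infty)}+\sum_{j=4}^Mh_j+h\Bigr)\,dt$$

is a nonnegative, locally finite measure on $[0,\infty)$. For $m=1,2$, the identity $\int(m-t)_+^n\,d\mu(t)=Q(m)$ is (A.5). For $3\le m\le M$, the function $h$ does not contribute, and the identity follows from (A.2) and (A.6). For $m\ge M+1$, the integral equals

$$\sum_{j=1}^Mw_j(m-t_j)^n+D(m)+Q(m)-T(m)=Q(m).$$

As $r$ takes only finitely many values, the proof is complete. □

## APPENDIX B: PROOFS FROM SECTION 4

PROOF OF THEOREM 4.1. Write $\rho=\rho_b(d)$.

PROOF OF (i). The upper bound follows from Proposition 3.1 and Lemma 1, applied to $Q_b$.

For the lower bound, we show that $\kappa_b(d)\ge n+1$ whenever $n\ge1$ and $\log\rho\ge40n$. This implies $\kappa_b(d)\ge\frac1{40}\log\rho\ge\frac1{60}\log_2\rho$. Note that $n\le d-2$, because $\rho\le2^{d-1}$.

Fix $r$, write $Q=Q_r$, and let $T$ be the Taylor polynomial of $Q$ of degree $n$ at $x_0=1$. Put $I=[3/2,2]$ and $D(x)=T(x)-x^n$. Termwise comparison gives $T(2)\le4^nQ(5/4)$, so that

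$$\|D\|_I\le T(2)+2^n\le2\cdot4^nQ(5/4).$$

The function $h$ which part (ii) of Lemma 2 associates with $D$ therefore satisfies

$$|h|\le4(n+1)^2\,48^n\,Q(5/4)\le768^n\,Q(5/4).$$

Next, let $\sigma=\sum_iy_i(3/2)$. We have

$$2\ge y_i(3/2)\ge\frac23\cdot\frac b{b+i}\ge\frac23\log\frac{2b+i}{b+i}.$$

Hence $\sigma\ge\frac23\log\rho\ge80n/3$ and $\sum_{i\ge n}y_i(3/2)\ge\sigma-2n\ge n$. Since $\varphi$ is nondecreasing and $Q'/Q$ is decreasing on $[1,\infty)$, (A.1) shows that on $I$,

$$\varphi\ge\varphi(3/2)\ge Q(3/2)\ge e^{\sigma/4}Q(5/4)\ge e^{20n/3}Q(5/4).$$

As $e^{20/3}>768$, the measure $\mu=\varepsilon_0+(\varphi\mathbf 1_{[1,\infty)}+h)\,dt$ is nonnegative. The integral in (3.1) equals $1=Q(1)$ for $m=1$. For $m\ge2$ it equals $m^n+Q(m)-T(m)+D(m)=Q(m)$. Proposition 3.1 now gives the lower bound.

For the last assertion, use twice that $y\log2\le\log(1+y)\le y$ on $[0,1]$. This shows that $\log\rho$ is within absolute constant factors of $\sum_{i=0}^{d-2}b/(b+i)$, and that this sum is within such factors of $b\log(1+(d-1)/b)$. Since $d/2\le d-1\le d$, we may replace $d-1$ by $d$. □

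PROOF OF (ii). Proposition 3.2 with $n=\lceil\log_2\rho\rceil-1$ gives $\kappa_b(d)\ge\lceil\log_2\rho\rceil$ for large $d$. By (i), this inequality can be strict only if $\rho=2^n$ and $\kappa_b(d)=n+1$ for some integer $n$. In that case (3.4) applies to

$$c_m=Q_b(m)=\prod_{i=0}^{d-2}\frac{mb+i}{b+i}.$$

Compare $c_4/c_3$ with $\rho$ factor by factor. The factors with $i=0$ are $4/3$ and $2$, and each other factor of $c_4/c_3$ is smaller than the corresponding factor of $\rho$. Thus $c_4\le\frac23\,2^nc_3$, and (3.4) implies $c_3\le3^{n+1}$. For fixed $b$, however, $c_3\asymp d^{2b}\asymp\rho^2=4^n$. This is a contradiction for large $d$. □

PROOF OF (iii). For $d\ge3$ we have $\rho<2^{d-1}$, so $\kappa_b(d)\le d-1$ by (i). Moreover, $\rho\to2^{d-1}$ as $b\to\infty$, and hence $\lceil\log_2\rho\rceil=d-1$ for large $b$.

It remains to show that $(Q_r(m))\in\mathcal R_n$ for $n=d-2$, all $r$ and all large $b$. Put $\theta=1-r/b\in[0,1)$. Up to a positive factor, $Q_r(x)$ equals

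$$\prod_{i=0}^{d-2}(x-\theta+i/b)=(x-\theta)^{n+1}+F(x).$$

Here $F$ has degree at most $n$, its coefficients are $O(1/b)$ uniformly in $r$, and $F(1)\ge0$. Apply part (ii) of Lemma 2 to $D(x)=F(x)-F(1)x^n$ on $[1,2]$. The resulting $h$ is $O(1/b)$ uniformly in $r$. For large $b$, the measure

$$\mu=F(1)\varepsilon_0+\bigl((n+1)\mathbf 1_{[\theta,\infty)}+h\bigr)\,dt$$

is therefore nonnegative. It satisfies

$$\int(m-t)_+^n\,d\mu(t)=(m-\theta)^{n+1}+F(m)$$

for every $m\ge1$, and Proposition 3.1 completes the proof. □
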